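\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_+}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{Large Deviations of $\alpha$-Weighted Scheduling Policies,\\
and a Heavy-Traffic Transition at $\alpha=1$\\ in Uniformly Loaded Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-hop switched networks with independent Bernoulli arrivals under the Maximum-Weight-$\alpha$ policy. For every $\alpha>0$ we prove a large deviation principle for the whole queue-length vector, over finite horizons and, when the network is underloaded, in steady state. We also prove that the fluid model has a unique solution. We then analyze the exponential decay rate of the total steady-state backlog in an $m$-port input-queued switch, as the load $\rho$ tends to one with $m$ and the traffic pattern fixed. If all arrival rates are positive, then for every $\alpha$ and $m$ this rate is asymptotically at least half of a single-port bound that no policy can exceed. The constant one half is sharp. Under uniform traffic the bound is asymptotically attained if and only if $\alpha\le1$, and the rate is then asymptotic to $2(1-\rho)m/(m-1)$.
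\end{abstract}

\section{Introduction}

This paper is about the probability of large backlogs under the Maximum-Weight-$\alpha$ (MW-$\alpha$) policies. In a switched network only certain sets of queues can be served together. MW-$\alpha$ serves a set for which the sum of the $\alpha$-th powers of the queue lengths is largest; the case $\alpha=1$ is the policy of Tassiulas and Ephremides \cite{TE}. All of these policies have the same stability region, so finer measures are needed to tell them apart.

Shah, Tsitsiklis and Zhong \cite{STZ} proved that the steady-state backlog has exponential tails for every $\alpha>0$, and they sought exponents that display the effect of the load and of the network size. Their test case was the $m$-port input-queued switch. There they obtained the correct order $1-\rho$ in the load, but their upper and lower bounds on the exponent of the $(1+\alpha)$-norm differ by a factor $m^3$. For the total backlog, which is what a shared buffer must hold, their bound gives an exponent of order $(1-\rho)/m^3$.

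This leaves three questions. Does the total backlog have a tail exponent at all? Does the exponent really deteriorate as the switch grows? How does it depend on $\alpha$? We answer the first question for all single-hop networks with Bernoulli arrivals, and address the other two for heavily loaded switches.

\paragraph{Related Prior Work.}
Venkataramanan and Lin \cite{VL13} characterized the tail exponent of the $(1+\alpha)$-norm and showed that MW-$\alpha$ optimizes it. Stolyar \cite{Sto} proved a corresponding result for the maximum queue under the exponential rule. These arguments use a Lyapunov function matched to the overflow event, and they do not yield the exponents of other events. In a switch, passing from the $(1+\alpha)$-norm to the total backlog by H\"older's inequality falls short of the single-port bound by a factor of at least $m^{\alpha/(1+\alpha)}$, even if the exponent of the norm is known exactly (see Section~\ref{ssec:stat}).

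For $\alpha=1$, Subramanian \cite{Sub} proved a sample-path large deviation principle (LDP), and \cite{SJK} treats the many-sources regime. The fluid model is then nonexpansive, which also gives uniqueness of its solutions and underlies the fluctuation bounds of \cite{STG}. Recent finite-horizon bounds on queue peaks appear in \cite{LTX}. For $\alpha\ne1$ the nonexpansiveness argument is unavailable. A sample-path LDP was taken as a hypothesis in \cite{VL07}, in a wireless model. We know of no earlier proof of an LDP for the queue vector, or of uniqueness of fluid solutions, in general switched networks with $\alpha\neq1$.

For switches with Poisson arrivals, Shah, Walton and Zhong \cite{SWZ} attained the optimal tail exponent with a different policy, which emulates a product-form network. For $\alpha=1$, Maguluri and Srikant \cite{MS} computed the heavy-traffic mean backlog, and Jhunjhunwala and Maguluri \cite{JM} derived the heavy-traffic distribution under uniform traffic, subject to a uniqueness conjecture. Simulations by Keslassy and McKeown \cite{KM} suggested that smaller $\alpha$ gives smaller mean delay. This motivated the study of invariant states and state space collapse by Shah and Wischik \cite{SW}.

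\paragraph{Our Contributions.}
We first prove sample-path and steady-state LDPs for every $\alpha>0$. The obstacle is the lower bound: a prescribed time-varying input is not known to determine the fluid trajectory near empty queues. We overcome this by slowing the target trajectory on a set of times of small measure, and steering the arrivals by feedback on that set. For the constant input $\lambda$ we show that the trajectory is in fact unique.

We then analyze the resulting variational problem for switches, as $\rho\uparrow1$ with $m$ and a positive traffic pattern fixed. The tail exponent of the total backlog is at least $(1-o(1))(1-\rho)$, whatever the values of $m$ and $\alpha$. More precisely, it is asymptotically within a sharp factor of two of a bound that applies to all policies. Under uniform traffic there is a transition. Every $\alpha\le1$ is asymptotically optimal, while every $\alpha>1$ loses a factor that stays bounded away from one as $m$ grows. The proof expresses the growth of the total backlog through the potentials of an electrical network on the ports. The conductances of this network increase with the queue lengths when $\alpha<1$ and decrease with them when $\alpha>1$.

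\paragraph{Organization of the Paper.}
Section~2 sets up the model and Section~3 states the results. Section~4 proves the tracking lemma behind the LDP. The transient results are proved in Section~5 and the steady-state LDP in Section~6. Section~7 gives the lower bounds on the tail exponent of a switch, and Section~8 discusses what remains open. The Appendix constructs the overflow paths that give the upper bounds.

\section{Model and Notation}

\subsection{Notation}
Powers of vectors and inequalities between vectors are taken componentwise. We write $x\cdot y$ for the inner product, $\|x\|_p$ for the $p$-norm, and $\ind$ for an indicator. Matrices are treated as vectors. The letters $c$ and $C$ denote positive constants that may change from line to line. Statements about time derivatives hold almost everywhere.

A sequence $Y_n$ satisfies the \emph{LDP with rate function $I$} if $I$ has compact level sets and
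\[
\limsup_n \tfrac1n\log\Prob(Y_n\in F)\le-\inf_F I,
\qquad
\liminf_n \tfrac1n\log\Prob(Y_n\in O)\ge-\inf_O I
\]
for all closed $F$ and open $O$.

\subsection{Switched Network Model}

\paragraph{The Model.}
We use the model of \cite{STZ}. There are $M$ queues and a set $\cS\subset\{0,1\}^M$ of schedules, and each queue is served by at least one schedule. The numbers of arrivals $a_i(\tau)$ are independent Bernoulli variables with means $\lambda_i\in(0,1)$. If schedule $\sigma(\tau)$ is used in slot $\tau$, then
\[
Q(\tau+1)=Q(\tau)-d(\tau)+a(\tau),\qquad d(\tau)=\min\{\sigma(\tau),Q(\tau)\}.
\]
Let $\Sigma$ be the polytope of nonnegative vectors dominated by a convex combination of schedules. The \emph{load} is $\rho(\lambda)=\min\{\rho:\lambda\in\rho\Sigma\}$.

\paragraph{The MW-$\alpha$ Policy.}
Fix $\alpha>0$. The policy picks $\sigma(\tau)\in\cS$ to maximize $\sigma\cdot Q(\tau)^\alpha$. Ties are broken by any rule, possibly randomized, that depends only on $Q(\tau)$. For $x\in\Rp^M$, let $\Sigma(x)$ be the face of $\Sigma$ on which $\sigma\cdot x^\alpha$ is maximal. Then $d(\tau)\in\Sigma(Q(\tau))$, and $\Sigma(cx)=\Sigma(x)$ for $c>0$. Adding two optimality inequalities gives
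\begin{equation}\label{eq:mono}
(y^\alpha-z^\alpha)\cdot(s-\sigma)\ge0\qquad\text{for } s\in\Sigma(y),\ \sigma\in\Sigma(z).
\end{equation}

If $\rho(\lambda)<1$, the chain $Q$ has a unique stationary distribution $\pi$. We have $\pi(0)>0$, because a long run without arrivals empties the network. By \cite[Theorem 3.2]{STZ},
\begin{equation}\label{eq:tail}
\Prob_\pi(\|Q\|_{1+\alpha}>R)\le Ce^{-cR}\qquad\text{for all }R\ge0.
\end{equation}

\paragraph{Fluid Paths.}
A \emph{fluid path} on $[0,T]$ is a triple $(q,a,\sigma)$, where $q$ is a Lipschitz function into $\Rp^M$, the functions $a,\sigma$ are measurable, and
\[
\dot q(t)=a(t)-\sigma(t),\qquad a(t)\in[0,1]^M,\qquad\sigma(t)\in\Sigma(q(t)).
\]
Its \emph{cost} is $\int_0^TH(a(t))\,dt$, where
\[
H(a)=\sum_i\Big[a_i\log\frac{a_i}{\lambda_i}+(1-a_i)\log\frac{1-a_i}{1-\lambda_i}\Big].
\]
The function $H$ is convex and bounded on $[0,1]^M$, and $H(a)\ge2\|a-\lambda\|_2^2$ by Pinsker's inequality. Let $I_T(q)$ be the infimum of the costs of fluid paths with first component $q$, with $\inf\emptyset=\infty$. Define
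\[
V(x)=\inf\{I_T(q):\ T>0,\ q(0)=0,\ q(T)=x\}.
\]

\paragraph{Input-Queued Switches.}
An $m$-port switch, $m\ge2$, has $M=m^2$ queues arranged in a matrix. Its schedules are the permutation matrices. We call each row and each column a \emph{port}. Then $\Sigma$ is the set of nonnegative matrices whose port sums are at most one.

A \emph{positive traffic pattern} is a matrix $\nu$ with positive entries whose largest port sum is one. A port is \emph{saturated} if $\nu$ sums to one over it. We take $\lambda=\rho\nu$ with $\rho<1$, and set
\[
v_{ij}=\nu_{ij}(1-\nu_{ij}),\qquad v=\max_{P\text{ saturated}}\ \sum_{(i,j)\in P}v_{ij}<1 .
\]
\emph{Uniform traffic} means $\nu_{ij}=1/m$, in which case $v=1-1/m$.

For a port $P$, let $\theta_P$ be the positive root of $\sum_{(i,j)\in P}\log(1-\lambda_{ij}+\lambda_{ij}e^\theta)=\theta$, and let $\theta^*=\min_P\theta_P$. Under any policy, the backlog at a port is at least the number of arrivals there in the last $n$ slots, minus $n$. Cram\'er's theorem, optimized over $n$, therefore gives the standard bound
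\begin{equation}\label{eq:universal}
\liminf_{R\to\infty}\tfrac1R\log\Prob(\|Q\|_1>R)\ge-\theta^*
\end{equation}
in the stationary regime of every policy. Expanding the equation for $\theta_P$ to second order shows that
\begin{equation}\label{eq:thetastar}
\theta^*\sim 2(1-\rho)/v\qquad\text{as }\rho\uparrow1.
\end{equation}

\section{Summary of Results}

\subsection{Stationary regime}\label{ssec:stat}

\paragraph{Large Deviation Principle.}
Our first result identifies the exponents of steady-state overflow probabilities. In particular, they do not depend on how ties are broken.

\begin{theorem}\label{thm:stat}
Consider a switched network under MW-$\alpha$, with $\alpha>0$ and $\rho(\lambda)<1$. Under $\pi$, the sequence $Q/n$ satisfies the LDP with rate function $V$. If $f:\Rp^M\to\Rp$ is continuous and positively homogeneous of degree one, then
\[
\lim_{R\to\infty}\tfrac1R\log\Prob_\pi(f(Q)>R)=-\inf\{V(x):f(x)=1\}.
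\]
\end{theorem}

\paragraph{The Total Backlog of a Switch.}
By Theorem~\ref{thm:stat}, the total backlog has a tail exponent
\[
\theta_\alpha=-\lim_{R\to\infty}\tfrac1R\log\Prob_\pi(\|Q\|_1>R)=\inf\{V(x):\|x\|_1=1\}.
\]
In a switch, $\theta_\alpha\le\theta^*$ by \eqref{eq:universal}.

\begin{theorem}\label{thm:switch}
Consider an $m$-port switch under MW-$\alpha$, with a positive traffic pattern $\nu$ and $\lambda=\rho\nu$. Keep $m$, $\nu$ and $\alpha$ fixed.
\begin{itemize}
\item[(a)] For every $\alpha>0$,
\[
\liminf_{\rho\uparrow1}\frac{\theta_\alpha}{\theta^*}\ge\frac12,
\qquad\text{and hence}\qquad
\liminf_{\rho\uparrow1}\frac{\theta_\alpha}{1-\rho}\ge1 .
\]
There is no $\alpha$ for which $\frac12$ can be replaced by a larger constant valid for all $m$ and $\nu$.
\item[(b)] If traffic is uniform and $\alpha\le1$, then $\theta_\alpha/\theta^*\to1$ as $\rho\uparrow1$. That is,
\[
\theta_\alpha\sim\frac{2m}{m-1}(1-\rho).
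\]
\item[(c)] If traffic is uniform and $\alpha>1$, then
\[
\limsup_{\rho\uparrow1}\frac{\theta_\alpha}{\theta^*}\le1-\frac{1-2^{1/\alpha-1}}{6}<1 .
\]
\end{itemize}
\end{theorem}

To compare this with the norm-based approach, let $\theta'$ be the tail exponent of $\|Q\|_{1+\alpha}$. H\"older's inequality gives $\theta_\alpha\ge m^{-2\alpha/(1+\alpha)}\theta'$. But the backlog at a port is at most $m^{\alpha/(1+\alpha)}\|Q\|_{1+\alpha}$, so $\theta'\le m^{\alpha/(1+\alpha)}\theta^*$. The lower bound obtained in this way is thus never better than $m^{-\alpha/(1+\alpha)}\theta^*$.

\subsection{Transient regime}

Extend $Q$ to real times by linear interpolation, and let $q^n(t)=Q(nt)/n$. The next two results need no condition on the load.

\begin{theorem}\label{thm:path}
Consider a switched network under MW-$\alpha$, with $\alpha>0$, started from deterministic states such that $q^n(0)\to x$. For every $T>0$, the sequence $q^n$ satisfies the LDP in $C([0,T],\Rp^M)$. The rate function is $I_T(q)$ if $q(0)=x$, and is infinite otherwise.
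\end{theorem}

The paths of zero cost are the solutions of the usual fluid model $\dot q\in\lambda-\Sigma(q)$.

\begin{theorem}\label{thm:unique}
For every $\alpha>0$, $T>0$ and $x\in\Rp^M$, the fluid model has exactly one solution $q$ on $[0,T]$ with $q(0)=x$. Hence, in the setting of Theorem~\ref{thm:path}, the probability that $\sup_{t\le T}\|q^n(t)-q(t)\|_\infty\ge\eta$ is exponentially small in $n$, for each $\eta>0$.
\end{theorem}

\section{MW-$\alpha$ Policies: A Tracking Lemma}

Let $A^n(t)$ be $1/n$ times the vector of cumulative arrivals up to time $nt$, linearly interpolated. We begin with a standard compactness property.

\begin{lemma}\label{lem:compact}
Let $(q^n,A^n)$ be scaled sample paths on $[0,T]$ with $n\to\infty$ and $q^n(0)$ bounded. Then a subsequence converges uniformly, and for each limit $(q,A)$ the triple $(q,\dot A,\dot A-\dot q)$ is a fluid path. The same holds for a sequence of fluid paths $(q^n,a^n,\sigma^n)$, with $A^n(t)=\int_0^ta^n$.
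\end{lemma}

\begin{proof}
All coordinates are $1$-Lipschitz, so convergent subsequences exist. A vertex of $\Sigma$ that is not optimal at $x$ is not optimal near $x$. Hence $\Sigma(y)\subset\Sigma(x)$ for $y$ near $x$. Fix $t<T$. For small $h$ and large $n$, the derivative of $A^n-q^n$ on $[t,t+h]$ lies in the compact convex set $\Sigma(q(t))$. So does the difference quotient of $A-q$ over this interval. Now let $h\downarrow0$.
\end{proof}

To compare two fluid paths we use the Bregman divergence
\[
D(u,w)=\int_w^u(s^\alpha-w^\alpha)\,ds,\qquad u,w\ge0,
\]
as in the relative entropy method for conservation laws \cite{Daf}. It is positive unless $u=w$. For vectors we write $D(y,z)=\sum_iD(y_i,z_i)$. If $y_i$ and $z_i$ are Lipschitz functions, then at times when $z_i>0$,
\begin{equation}\label{eq:breg}
\frac{d}{dt}D(y_i,z_i)=(y_i^\alpha-z_i^\alpha)(\dot y_i-\dot z_i)+\frac{\dot z_i}{z_i}\,K(y_i,z_i),
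\end{equation}
where
\[
K(u,w)=w(u^\alpha-w^\alpha)-\alpha w^\alpha(u-w)=(1+\alpha)D(u,w)-(u-w)(u^\alpha-w^\alpha).
\]
For every $\eta>0$ there is a constant $C_\eta$ such that
\begin{equation}\label{eq:K}
|K|\le CD,\qquad K\le\alpha D,\qquad K\le\eta D+C_\eta w^{1+\alpha}.
\end{equation}
The middle bound holds because $(u-w)(u^\alpha-w^\alpha)=D(u,w)+D(w,u)$. For the other two, take $w=1$ by homogeneity. Near $u=1$ we have $K=O((u-1)^2)$ and $D\sim\alpha(u-1)^2/2$, while $K/D\to0$ as $u\to\infty$.

If $\alpha=1$ then $K=0$, and \eqref{eq:mono} shows that two fluid paths with the same input cannot separate. For other $\alpha$ the factor $\dot z_i/z_i$ need not be integrable. We will offset this term by adjusting the input, and for that we need a modified divergence.

\begin{definition}
Fix a smooth nonincreasing function $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $\Psi(u,0)=D(u,0)$ and, for $w>0$,
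\[
\Psi(u,w)=\int_w^u\big(s^\alpha-w^\alpha\chi(s/w)\big)\,ds .
\]
\end{definition}

\begin{lemma}\label{lem:psi}
The function $\Psi$ is continuously differentiable on $\Rp^2$, and there is $\omega\in(0,1]$, depending only on $\alpha$ and $\chi$, such that:
\begin{itemize}
\item[(i)] $\Psi\ge D$ and $\partial_u\Psi\ge u^\alpha-w^\alpha$, with equality in both if $u\le2w$ or $w=0$;
\item[(ii)] $\partial_w\Psi=-\gamma(u,w)(u^\alpha-w^\alpha)$, where $0\le\gamma\le1/\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
For $w>0$, differentiation gives
\[
\partial_u\Psi=u^\alpha-w^\alpha\chi(u/w),\qquad
\partial_w\Psi=-w^\alpha\int_1^{u/w}\big(\alpha\chi(s)-s\chi'(s)\big)\,ds .
\]
The last integrand is nonnegative, bounded and compactly supported. Thus both derivatives extend continuously to $w=0$, where they equal $u^\alpha$ and $0$. Part (i) follows from $\chi\le1$. For (ii), put $k=u/w$. The integral is zero or has the sign of $k-1$, and its absolute value is at most $C\min\{|k-1|,1\}\le C'|k^\alpha-1|$.
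\end{proof}

We can now state the tracking lemma.

\begin{lemma}\label{lem:track}
Let $(z,a,\sigma)$ be a fluid path on $[0,T]$, let $G\subset[0,T]$ be measurable, and let $\kappa>0$. Suppose that, for every $i$,
\[
z_i\in\{0\}\cup[\kappa,\infty)\ \text{ off }G,\qquad
-\omega\sigma_i\le\dot z_i\le\omega(1-\sigma_i)\ \text{ on }G.
\]
Let $(y,b,s)$ be a fluid path with $y(0)=z(0)$ such that
\[
b=a\ \text{ off }G,\qquad b_i=1\ \text{ on }G\cap\{y_i<z_i\},\qquad b_i=0\ \text{ on }G\cap\{y_i>z_i\}.
\]
Then $y=z$.
\end{lemma}

\begin{proof}
Let $E(t)=\sum_i\Psi(y_i(t),z_i(t))$, $\delta=y^\alpha-z^\alpha$ and $\gamma_i=\gamma(y_i,z_i)$.

Consider first a time in $G$. If $y_i>z_i$, then $\dot y_i=-s_i\le0$, so $\partial_u\Psi\,\dot y_i\le\delta_i\dot y_i$. If $y_i\le z_i$, this holds with equality. Using Lemma~\ref{lem:psi}(ii) and then \eqref{eq:mono},
\[
\dot E\le\delta\cdot(b-s)-\sum_i\gamma_i\delta_i\dot z_i
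\le\sum_i\delta_i\,(b_i-\sigma_i-\gamma_i\dot z_i).
\]
Our hypothesis gives $\sigma_i+\gamma_i\dot z_i\in[0,1]$. Also $b_i=0$ when $\delta_i>0$, and $b_i=1$ when $\delta_i<0$. Every term is therefore nonpositive, and $\dot E\le0$.

Now consider a time outside $G$ at which $\|y-z\|_\infty\le\kappa/2$. If $z_i=0$, then $\dot z_i=0$ and the $i$-th term of $\dot E$ is $\delta_i(\dot y_i-\dot z_i)$. If $z_i\ge\kappa$, then $\Psi=D$ near $(y_i,z_i)$, and \eqref{eq:breg} applies. By \eqref{eq:K} and \eqref{eq:mono},
\[
\dot E\le-\delta\cdot(s-\sigma)+CE/\kappa\le CE/\kappa.
\]
Since $E(0)=0$, Gronwall's inequality gives $E=0$ up to the first time that $\|y-z\|_\infty=\kappa/2$. Such a time therefore never occurs, and $y=z$.
\end{proof}

\section{Transient Analysis}

\subsection{Proof of Theorem~\ref{thm:path}: Upper Bound}

The argument is the usual one based on fluid sample paths (cf.\ \cite{Sto,VL13}). By Mogulskii's theorem \cite[Section 5.1]{DZ}, $A^n$ satisfies the LDP in the uniform topology. Its rate function is $\mathcal J(A)=\int_0^TH(\dot A)$ if $A(0)=0$, $A$ is absolutely continuous and $\dot A\in[0,1]^M$, and is infinite otherwise. By Lemma~\ref{lem:compact} and the lower semicontinuity of $\mathcal J$, the infimum defining a finite $I_T(q)$ is attained. For the same reasons, $\{q:q(0)\in B,\ I_T(q)\le\ell\}$ is compact whenever $B$ is compact.

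Let $F$ be a closed set of paths, $B$ a compact set of states, and $\eta_n\to0$. We claim that, for arbitrary initial distributions,
\begin{equation}\label{eq:upper}
\limsup_n\tfrac1n\log\Prob\big(q^n\in F,\ \operatorname{dist}(q^n(0),B)\le\eta_n\big)
\le-\inf\{I_T(q):q\in F,\ q(0)\in B\}.
\end{equation}
Let $\mathcal A$ be the set of cumulative inputs of fluid paths with $q\in F$ and $q(0)\in B$. It is compact by Lemma~\ref{lem:compact}. By the same lemma, for every $\eta>0$ and all large $n$, the event in \eqref{eq:upper} forces $A^n$ to lie within distance $\eta$ of $\mathcal A$. (If $\mathcal A$ is empty, so is the event for large $n$.) Mogulskii's upper bound, followed by $\eta\downarrow0$, gives \eqref{eq:upper}. The choice $B=\{x\}$ gives the upper bound of the theorem.

\subsection{Proof of Theorem~\ref{thm:path}: Lower Bound}

We use a controlled change of measure, in the manner of \cite{DE}. Let $(q,a,\sigma)$ be a fluid path with $q(0)=x$, and let $O$ be an open neighborhood of $q$.

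\paragraph{Slowing the path.}
Let $G_0=\{t:0<q_i(t)<\kappa\text{ for some }i\}$. These sets decrease to the empty set as $\kappa\downarrow0$, so their measure $|G_0|$ tends to zero. Define
\[
\varphi(t)=\int_0^t\big(1+(\omega^{-1}-1)\ind_{G_0}\big),\qquad
z=q\circ\varphi^{-1},\qquad\bar\sigma=\sigma\circ\varphi^{-1},\qquad\bar a=\dot z+\bar\sigma .
\]
Restrict the last three functions to $[0,T]$, and let $G=\varphi(G_0)\cap[0,T]$. Off $G$ we have $\bar a=a\circ\varphi^{-1}$. On $G$ we have $\dot z=\omega(a\circ\varphi^{-1}-\bar\sigma)$, so $\bar a$ is a convex combination of two points of $[0,1]^M$. Thus $(z,\bar a,\bar\sigma)$ satisfies the hypotheses of Lemma~\ref{lem:track}. Both $|G|$ and $\sup_t\|z(t)-q(t)\|_\infty$ are at most $|G_0|/\omega$. In particular, $z\in O$ for small $\kappa$.

\paragraph{Steering the arrivals.}
For $t\le T$ and $\tau=\lfloor nt\rfloor$, put
\[
b_i^n(t)=\begin{cases}\bar a_i(t),&t\notin G,\\ \ind\{q_i^n(\tau/n)<z_i(\tau/n)\},&t\in G,\end{cases}
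\]
and put $b^n=\lambda$ after time $T$. Define a law $\tilde\Prob$ by keeping the scheduling rule and letting the arrivals in slot $\tau$, given the past, be independent Bernoulli variables with mean vector $n\int_{\tau/n}^{(\tau+1)/n}b^n$. By Doob's inequality, the event
\begin{equation}\label{eq:mart}
\sup_{t\le T}\Big\|A^n(t)-\int_0^tb^n\Big\|_\infty\le n^{-1/3}
\end{equation}
has $\tilde\Prob$-probability tending to one.

Take any sequence of sample paths satisfying \eqref{eq:mart}, and any subsequential limit $(y,b,s)$ from Lemma~\ref{lem:compact}. Then $b^n\to b$ weakly in $L^2$ along the subsequence. Hence $b=\bar a$ off $G$. On $G\cap\{y_i\ne z_i\}$, the functions $b_i^n$ converge pointwise to $\ind\{y_i<z_i\}$. Lemma~\ref{lem:track} now gives $y=z$. It follows that $\tilde\Prob(q^n\in O)\to1$.

\paragraph{The cost.}
Let $\mathcal H_n$ be the relative entropy of $\tilde\Prob$ with respect to $\Prob$. By the chain rule and the convexity of $H$,
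\[
\mathcal H_n\le n\,\tilde{\mathbb E}\int_0^TH(b^n)\le n\Big(\int_0^TH(a)+|G|\max H\Big).
\]
Every event $U$ satisfies $\tilde\Prob(U)\log(1/\Prob(U))\le\mathcal H_n+\log2$. Take $U=\{q^n\in O\}$, let $n\to\infty$, and then let $\kappa\downarrow0$. This gives
\[
\liminf_n\tfrac1n\log\Prob(q^n\in O)\ge-\int_0^TH(a),
\]
which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}

The rate function in an LDP has a zero, so a solution exists. The exponential bound follows from uniqueness and Theorem~\ref{thm:path}. It suffices to prove uniqueness on some interval $[0,t_0]$ for each initial state, since two solutions can be restarted at the last time up to which they agree.

We use the fact that the real field with the function $u\mapsto u^\alpha$ adjoined is o-minimal and polynomially bounded \cite{Mil,vdDM}. The consequence we need is the following.

\begin{proposition}\label{prop:omin}
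Let $f:(0,1)\to\R$ be first-order definable from real constants, addition, multiplication, order and $u\mapsto u^\alpha$. On some interval $(0,t_0)$ the function $f$ is $C^1$ and monotone. Either it vanishes identically there, or $f(t)\sim f_0t^k$ and $t\dot f(t)/f(t)\to k$ as $t\downarrow0$, for some $f_0\neq0$ and $k\in\R$.
\end{proposition}

\paragraph{A regular solution.}
Let $z(t)=x+t(\lambda-s(t))$ be the unique minimizer of $\sum_i|y_i|^{1+\alpha}$ over $y\in x+t(\lambda-\Sigma)$. Then $z(t)\ge0$, since a negative coordinate could be improved by decreasing $s_i(t)$. First-order optimality says that $s(t)\in\Sigma(z(t))$. The functions $z$ and $s$ are definable, so Proposition~\ref{prop:omin} applies to them.

Write $\Sigma$ as the solution set of finitely many affine inequalities $\ell_j\ge0$, and put $\sigma=\frac{d}{dt}(ts)=\lambda-\dot z$. Each function $t\ell_j(s(t))$ is nonnegative and tends to zero as $t\downarrow0$. On a small interval $(0,t_0)$ it is therefore either identically zero, or positive and nondecreasing. Its derivative is $\ell_j(\sigma(t))$. So $\sigma(t)$ lies in $\Sigma$, and every inequality that is tight at $s(t)$ is tight at $\sigma(t)$. Hence $\sigma(t)\in\Sigma(z(t))$, and $z$ solves the fluid model on $[0,t_0]$.

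\paragraph{Comparison with any other solution.}
Let $q$ be a solution with $q(0)=x$, and let $E(t)=D(q(t),z(t))$. After reducing $t_0$, each $z_i$ is either identically zero or positive on $(0,t_0)$. By \eqref{eq:breg} and \eqref{eq:mono},
\[
\dot E\le\sum_{i:\,z_i\not\equiv0}\frac{\dot z_i}{z_i}K(q_i,z_i).
\]
The terms with $x_i>0$ are at most $CE$. In each remaining term, $z_i$ is of order $t^{k_i}$ and $t\dot z_i/z_i\to k_i$, for some $k_i>0$.

Let $\beta=\sup\{\beta':E(t)=O(t^{\beta'})\text{ as }t\downarrow0\}$. We have $\beta\ge1$ because $E$ is Lipschitz. Suppose that $\beta<\infty$. To the remaining terms with $(1+\alpha)k_i\le\beta$, apply $K\le\alpha D$. Their sum is at most $(\frac{\alpha}{1+\alpha}\beta+o(1))E/t$. To those with $(1+\alpha)k_i>\beta$, apply the last bound in \eqref{eq:K} with $\eta$ small. We obtain, for small $t$,
\[
\dot E\le\beta_1E/t+Ct^{\beta_2-1}\qquad\text{with }\beta_1<\beta<\beta_2 .
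\]
Since $t^{-\beta_1}E(t)\to0$, integration gives $E=O(t^{\beta_2})$. This contradicts the definition of $\beta$, so $\beta=\infty$.

Finally, \eqref{eq:K} gives $\dot E\le CE/t$ near zero. Thus $t^{-C}E(t)$ is nonincreasing there, and it tends to zero as $t\downarrow0$. Hence $E=0$ near zero. \qed

\section{Proof of Theorem~\ref{thm:stat}}

We pass from sample paths to the steady state by the method of Freidlin and Wentzell \cite{FW}. The control of long paths comes from a fluid version of the norm drift inequality in \cite{STZ}. Write $\eps=1-\rho(\lambda)$ and $N(x)=\|x\|_{1+\alpha}$.

\begin{lemma}\label{lem:drift}
If a fluid path satisfies $q\ne0$ on $(s,t)$, then
\[
N(q(t))+\frac{\eps(t-s)}{2M}\le N(q(s))+\frac{M^2}{4\eps}\int_s^tH(a).
\]
\end{lemma}

\begin{proof}
The gradient $\xi=q^\alpha/N(q)^\alpha$ has entries in $[0,1]$, and its largest entry is at least $1/M$. Since $\sigma$ maximizes $\xi\cdot\sigma$ over $\Sigma$, we have $\xi\cdot\sigma\ge1/M$ and $\xi\cdot\lambda\le(1-\eps)\,\xi\cdot\sigma$. Therefore
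\[
\frac{d}{dt}N(q)\le-\frac\eps M+\sqrt M\,\|a-\lambda\|_2
\le-\frac\eps M+\sqrt{\frac{MH(a)}2}
\le-\frac{\eps}{2M}+\frac{M^2H(a)}{4\eps}.\qedhere
\]
\end{proof}

\paragraph{Properties of $V$.}
Take a fluid path from $0$ to $x$ with cost at most $\ell$, and discard the part before its last visit to $0$. By Lemma~\ref{lem:drift}, what remains satisfies
\begin{equation}\label{eq:short}
\text{duration}\le\frac{M^3\ell}{2\eps^2},\qquad\sup_tN(q(t))\le\frac{M^2\ell}{4\eps}.
\end{equation}
We can lengthen it at no cost by first resting at $0$ with $a=\sigma=\lambda$. So, for a suitable $T$, the set $\{V\le\ell\}$ is the intersection over $\ell'\in(\ell,\ell+1]$ of the compact sets $\{q(T):q(0)=0,\ I_T(q)\le\ell'\}$. It is therefore compact. Scaling time and space by the same factor shows that $V(cx)=cV(x)$ for $c>0$.

\paragraph{Lower bound.}
For an open set $O$ and a positive integer $T$, stationarity gives
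\[
\Prob_\pi(Q/n\in O)\ge\pi(0)\,\Prob\big(q^n(T)\in O\mid Q(0)=0\big).
\]
Apply Theorem~\ref{thm:path} and let $T\to\infty$.

\paragraph{Upper bound.}
Let $F$ be closed, and let $\ell<\inf_FV$ be finite. By \eqref{eq:tail}, we can choose $R$ such that $\Prob_\pi(N(Q)>nR)\le Ce^{-n\ell}$. By Lemma~\ref{lem:drift}, we can then choose an integer $T$ such that every fluid path on $[0,T]$ that has $N(q(0))\le R$ and avoids $0$ costs more than $\ell$. A path that visits $0$ and ends in $F$ also costs more than $\ell$. Apply \eqref{eq:upper} to the stationary chain, with $B=\{N\le R\}$ and the closed set of paths that end in $F$. This gives $\limsup_n\frac1n\log\Prob_\pi(Q/n\in F)\le-\ell$, as required.

Finally, homogeneity shows that $V$ has the same infimum over $\{f>1\}$, $\{f\ge1\}$ and $\{f=1\}$. This proves the last assertion along integer $R$, and monotonicity extends it to real $R$. \qed

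\section{The Tail Exponent of an Input-Queued Switch}

In this section we prove the inequalities in Theorem~\ref{thm:switch}(a), and part (b). Set $\Gamma=v$ if traffic is uniform and $\alpha\le1$, and $\Gamma=2v$ otherwise. Write $\eps=1-\rho$ and
\[
L=\liminf_{\eps\downarrow0}\theta_\alpha/\eps .
\]
By \eqref{eq:universal} and \eqref{eq:thetastar}, $L$ is finite, and it suffices to prove
\begin{equation}\label{eq:goal}
L\ge2/\Gamma .
\end{equation}

\subsection{Invariant States}

Call a port \emph{busy} in state $z$ if all entries of $z$ in that port are positive. Let $\cI=\{z:\nu\in\Sigma(z)\}$ be the set of invariant states of the critically loaded fluid model (cf.\ \cite{SW,MS}).

\begin{lemma}\label{lem:inv}
\leavevmode
\begin{itemize}
\item[(i)] If $\sigma\in\Sigma(z)$, then $\sigma$ sums to one over every port that is busy in $z$. In particular, if $z\in\cI$, every busy port is saturated.
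\item[(ii)] If $z\in\cI$, then $z_{ij}^\alpha=r_i+c_j$ for some $r,c\in\Rp^m$.
\end{itemize}
\end{lemma}

\begin{proof}
If row $i$ of $\sigma$ sums to less than one, so does some column $j$. Then $\sigma_{ij}$ can be increased within $\Sigma$, and optimality forces $z_{ij}=0$. The same argument applies to columns, which proves (i).

The linear program of maximizing $\sigma\cdot z^\alpha$ over $\Sigma$ has dual constraints $r,c\ge0$ and $r_i+c_j\ge z^\alpha_{ij}$. The primal optimum $\nu$ is positive, so complementary slackness gives (ii).
\end{proof}

Suppose that $z\in\cI$ has a zero entry. Its zero set is then the rectangle $Z=I\times J$, where $I=\{i:r_i=0\}$ and $J=\{j:c_j=0\}$. The busy ports are the rows outside $I$ and the columns outside $J$. Moreover, $r$ and $c$ can be read from $z$:
\begin{equation}\label{eq:read}
r_i=z_{ij}^\alpha\quad(j\in J),\qquad c_j=z_{ij}^\alpha\quad(i\in I).
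\end{equation}

\subsection{The Key Lemma}

For such a state $z$, connect row $i$ to column $j$ by the conductance
\[
\kappa_{ij}=(r_i+c_j)^{\beta},\qquad\beta=1/\alpha-1,\qquad(i,j)\notin Z .
\]
We look for potentials $g,h\in[0,1]^m$ that satisfy
\begin{equation}\label{eq:harm}
\begin{aligned}
g_i&=1\quad(i\in I),&\qquad\textstyle\sum_j\kappa_{ij}(g_i-h_j)&=0\quad(i\notin I),\\
h_j&=0\quad(j\in J),&\textstyle\sum_i\kappa_{ij}(g_i-h_j)&=0\quad(j\notin J),
\end{aligned}
\end{equation}
and we set $\psi_{ij}=(1-g_i)+h_j$. If $z\in\cI$ has no zero entry, we set $\psi_{ij}=1$. We will see that $\psi_{ij}$ is the marginal increase in total backlog per unit of extra work brought to queue $(i,j)$.

\begin{lemma}\label{lem:key}
For every $z\in\cI$, a matrix $\psi$ as above exists and can be chosen so that
\[
\sum_{i,j}v_{ij}\psi_{ij}^2\le\Gamma\,\nu\cdot\psi .
\]
\end{lemma}

\begin{proof}
If $z$ has no zero entry, all ports are saturated, and $\sum v_{ij}\le mv=v\,\nu\cdot\psi$. Assume from now on that $Z\neq\emptyset$. For $s>0$ define the weighted averages
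\[
\hat g(s)=\frac{\sum_j(s+c_j)^\beta h_j}{\sum_j(s+c_j)^\beta},\qquad
\hat h(s)=\frac{\sum_i(r_i+s)^\beta g_i}{\sum_i(r_i+s)^\beta},
\]
and put $\hat g(0)=1$ and $\hat h(0)=0$. The solutions of \eqref{eq:harm} are the fixed points of the map
\[
\Phi:(g,h)\mapsto\big((\hat g(r_i))_i,(\hat h(c_j))_j\big).
\]
This is a continuous map of $[0,1]^{2m}$ into itself, so a solution exists by Brouwer's theorem.

\emph{The general case.} The numbers $1-g_i$ and $h_j$ lie in $[0,1]$. They vanish unless the corresponding port is busy, and busy ports are saturated. Therefore
\[
\sum_{i,j}v_{ij}\psi_{ij}^2
\le2\sum_{i,j}v_{ij}\big((1-g_i)^2+h_j^2\big)
\le2v\Big(\sum_i(1-g_i)+\sum_jh_j\Big)=2v\,\nu\cdot\psi .
\]

\emph{Uniform traffic and $\alpha\le1$.} Now $\beta\ge0$. Let $\mathcal C$ be the compact convex set of pairs $(g,h)\in[0,1]^{2m}$ such that
\[
r_i\le r_{i'}\ \Rightarrow\ g_i\ge g_{i'},\qquad c_j\le c_{j'}\ \Rightarrow\ h_j\le h_{j'} .
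\]
Take $(g,h)\in\mathcal C$. For $s>0$, differentiation gives
\[
\hat g'(s)=\beta\,\operatorname{Cov}\big(h_j,(s+c_j)^{-1}\big),
\]
where the index $j$ is drawn with probability proportional to $(s+c_j)^\beta$. The two variables are oppositely ordered, so the covariance is nonpositive. Thus $\hat g$ is nonincreasing on $[0,\infty)$. In the same way $\hat h'(s)=\beta\operatorname{Cov}(g_i,(r_i+s)^{-1})\ge0$, so $\hat h$ is nondecreasing on $[0,\infty)$. Hence $\Phi$ maps $\mathcal C$ into itself, and we may choose the fixed point in $\mathcal C$.

Let $\bar g$ and $\bar h$ be the unweighted averages of $g$ and $h$. As $s\to\infty$ we have $\hat g(s)\to\bar h$ and $\hat h(s)\to\bar g$. Monotonicity then gives
\[
g_i\ge\bar h,\qquad h_j\le\bar g\qquad\text{for all }i,j.
\]
Since $1-\psi_{ij}=g_i-h_j$, it follows that
\[
\sum_{i,j}\psi_{ij}(1-\psi_{ij})
=m\sum_i(1-g_i)(g_i-\bar h)+m\sum_jh_j(\bar g-h_j)\ge0 .
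\]
As $v_{ij}=v/m$ and $\nu_{ij}=1/m$, this is the required inequality with $\Gamma=v$.
\end{proof}

\subsection{Overflow Paths in Heavy Traffic}

Next we show that nearly optimal overflow paths collapse onto $\cI$. Define
\[
H_0(b)=\sum_{i,j}\frac{(b_{ij}+\nu_{ij})^2}{2v_{ij}} .
\]

\begin{lemma}\label{lem:limit}
There exist $T<\infty$, a continuous function $q:[0,T]\to\cI$, and $b\in L^2([0,T],\R^{m\times m})$ such that, with $X(t)=\int_0^tb$:
\begin{itemize}
\item[(i)] $q(0)=0$ and $\|q(T)\|_1=1$;
\item[(ii)] $\int_0^TH_0(b)\le L$;
\item[(iii)] if a port is busy in $q(t)$, then the sum of $q-X$ over that port is constant in a neighborhood of $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Along a sequence $\eps\downarrow0$, choose fluid paths $(\tilde q,\tilde a,\tilde\sigma)$ from $0$ to $\{\|x\|_1=1\}$ with cost $(L+o(1))\eps$. By \eqref{eq:short}, we may assume that they are uniformly bounded and have duration $T/\eps$, for a fixed $T$. For $t\le T$ put
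\[
q^\eps(t)=\tilde q(t/\eps),\qquad\sigma^\eps(t)=\tilde\sigma(t/\eps),\qquad b^\eps(t)=(\tilde a(t/\eps)-\nu)/\eps .
\]
Then
\begin{equation}\label{eq:scaled}
\dot q^\eps=b^\eps+(\nu-\sigma^\eps)/\eps,\qquad
\eps^{-2}\int_0^TH(\nu+\eps b^\eps)\le L+o(1).
\end{equation}

\emph{The inputs.} We have $\nu+\eps b^\eps-\lambda=\eps(b^\eps+\nu)$. By Pinsker's inequality, $b^\eps$ is bounded in $L^2$. Pass to a subsequence along which it has a weak limit $b$. Since $H$ is the convex conjugate of the logarithmic moment generating function of the arrivals,
\[
\eps^{-2}H(\nu+\eps b^\eps)\ge\zeta\cdot(b^\eps+\nu)-\tfrac12\sum_{i,j}v_{ij}\zeta_{ij}^2-o(1),
\]
uniformly for $\zeta$ in bounded sets. Take for $\zeta_{ij}(t)$ a truncation of $(b_{ij}(t)+\nu_{ij})/v_{ij}$. Integrate, let $\eps\downarrow0$, and then remove the truncation. This proves (ii).

\emph{The queues.} The function $\phi(x)=\max_{\sigma\in\Sigma}(\sigma-\nu)\cdot x^\alpha$ is continuous and nonnegative, and its zero set is $\cI$. For fixed $z\in\cI$ we have $z^\alpha\cdot(\nu-\sigma^\eps)\ge0$, so \eqref{eq:scaled} gives
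\[
\frac d{dt}D(q^\eps,z)\le\big((q^\eps)^\alpha-z^\alpha\big)\cdot b^\eps-\phi(q^\eps)/\eps .
\]
By the Cauchy--Schwarz inequality, for $s\le t$ and $z$ in a bounded subset of $\cI$,
\begin{equation}\label{eq:fejer}
D(q^\eps(t),z)+\frac1\eps\int_s^t\phi(q^\eps)\le D(q^\eps(s),z)+C\sqrt{t-s}.
\end{equation}
Taking $z=0$ shows that $\int_0^T\phi(q^\eps)\le C\eps$. Also $\phi(q^\eps(0))=0$. So for every $s$ there is a time $s'\in[s-\sqrt\eps,s]\cap[0,T]$ with $\phi(q^\eps(s'))\le C\sqrt\eps$. By compactness, $q^\eps(s')$ is within $o(1)$ of some $z\in\cI$, uniformly in $s$. Applying \eqref{eq:fejer} from time $s'$ gives
\[
D(q^\eps(t),z)\le o(1)+C\sqrt{t-s}\qquad\text{for all }t\ge s .
\]
On bounded sets, small divergence implies small distance, uniformly. Hence the functions $q^\eps$ are asymptotically equicontinuous and approach $\cI$ uniformly. A subsequence converges uniformly to a continuous $q:[0,T]\to\cI$, which satisfies (i).

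Suppose that a port is busy in $q(t)$. Then it is busy in $q^\eps$ throughout a fixed neighborhood of $t$, for all small $\eps$. By Lemma~\ref{lem:inv}(i), both $\nu$ and $\sigma^\eps$ sum to one over it there. Now (iii) follows from \eqref{eq:scaled} in the limit.
\end{proof}

\subsection{Completing the Proof of the Lower Bounds}

Let $q$, $b$ and $X$ be as in Lemma~\ref{lem:limit}. The zero set of $q(t)$ may change infinitely often, so we argue through increments. There are finitely many possible zero sets, and a set of real numbers has only countably many points that are isolated from the right. Thus, for all but countably many $t$, there is a strictly decreasing sequence $t_n\to t$ such that $q(t_n)$ and $q(t)$ have the same zero set $Z$.

Fix such a $t$. Write $\Delta$ for the increment from $t$ to $t_n$, and let $\psi$ be given by Lemma~\ref{lem:key} for the state $q(t)$. We claim that
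\begin{equation}\label{eq:incr}
\Delta\|q\|_1=\psi\cdot\Delta X+o(\|\Delta X\|_2)\qquad\text{as }n\to\infty .
\end{equation}
If $Z$ is empty, this follows by summing Lemma~\ref{lem:limit}(iii) over the rows.

Otherwise let $Z=I\times J$ and $p=q^\alpha$. Then $\Delta p_{ij}=\Delta r_i+\Delta c_j$. By \eqref{eq:read}, $\Delta r$ and $\Delta c$ tend to zero, and they vanish on $I$ and $J$ respectively. So both $\Delta p$ and $\psi$ are linear combinations of indicators of busy ports. For large $n$, Lemma~\ref{lem:limit}(iii) gives
\[
\Delta p\cdot\Delta q=\Delta p\cdot\Delta X,\qquad\psi\cdot\Delta q=\psi\cdot\Delta X .
\]
On $Z$, both $\Delta p$ and $\Delta q$ vanish. Off $Z$, we have $\Delta q_{ij}=(\kappa_{ij}/\alpha+o(1))\Delta p_{ij}$ with $\kappa_{ij}>0$. The first identity therefore implies $\|\Delta p\|_2=O(\|\Delta X\|_2)$. The second gives
\[
\Delta\|q\|_1-\psi\cdot\Delta X
=\sum_{i,j}(1-\psi_{ij})\Delta q_{ij}
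=\frac1\alpha\sum_{(i,j)\notin Z}\kappa_{ij}(g_i-h_j)(\Delta r_i+\Delta c_j)+o(\|\Delta p\|_2).
\]
The last sum is zero by \eqref{eq:harm}. This proves \eqref{eq:incr}.

By the arithmetic--geometric mean inequality and Lemma~\ref{lem:key}, at every time $s$,
\[
\psi\cdot b(s)=\psi\cdot(b(s)+\nu)-\nu\cdot\psi
\le\frac\Gamma2H_0(b(s))+\frac1\Gamma\sum_{i,j}v_{ij}\psi_{ij}^2-\nu\cdot\psi
\le\frac\Gamma2H_0(b(s)).
\]
Fix $\eta>0$ and consider the continuous function
\[
f(t)=\|q(t)\|_1-\int_0^t\Big(\frac\Gamma2H_0(b)+\eta\|b\|_2\Big).
\]
We have shown that, for all but countably many $t$, there is a time $t'>t$ with $f(t')\le f(t)$. Suppose that $f(T)>0=f(0)$. For each level in $(0,f(T))$, the last time at which $f$ takes that value would be an exception, and there would be uncountably many exceptions. Hence $f(T)\le0$. Letting $\eta\downarrow0$ and using Lemma~\ref{lem:limit}(i)--(ii) gives $1\le\Gamma L/2$, which is \eqref{eq:goal}. \qed

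\section{Discussion}

The powers of $m$ in norm-based bounds on the total backlog do not reflect the heavy-traffic tail exponent of MW-$\alpha$ under positive traffic. The actual loss relative to the single-port bound is at most a factor of two. It arises because a unit of extra work at one queue can add up to two units to the total backlog, one through its row and one through its column. Under uniform traffic with $\alpha\le1$, Lemma~\ref{lem:key} shows that this amplification is always offset by the cost of producing it.

Theorem~\ref{thm:switch} lets the threshold tend to infinity first and the load tend to one second, with $m$ and $\nu$ fixed. We do not claim that the convergence is uniform in $m$ or $\nu$, and the proof uses the positivity of $\nu$. The theorem concerns tails and says nothing about the ordering of mean delays discussed in \cite{KM}. Two questions about uniform traffic remain open. One is the exact heavy-traffic value of $\theta_\alpha/\theta^*$ for $\alpha>1$. The other is whether, for $\alpha<1$, the equality $\theta_\alpha=\theta^*$ holds at all loads sufficiently close to one.

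\appendix
\section{Tightness of the Bounds}

It remains to prove Theorem~\ref{thm:switch}(c) and the sharpness assertion in part (a). Both come from a path that overloads $k$ rows and $k$ columns together.

\begin{lemma}\label{lem:cross}
Let $\nu$ be a symmetric positive traffic pattern in which every port is saturated and the $v_{ij}$ sum to $v$ over every port. Let $1\le k<m$, and suppose that for some $\gamma$,
\[
\sum_{j\le k}v_{ij}=\gamma v\quad(i\le k),\qquad\sum_{j\le k}v_{ij}\le v/2\quad(i>k).
\]
Then, with $u=k/m$ and $\mu=2^{1/\alpha-1}$,
\begin{equation}\label{eq:cross}
\limsup_{\rho\uparrow1}\frac{\theta_\alpha}{\theta^*}\le\frac{1-u+2\mu u}{(1+\gamma)(1-u+\mu u)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_{ij}=\ind\{i\le k\}+\ind\{j\le k\}$ and $z=\xi^{1/\alpha}$. Each of the first $k$ rows of $z$ sums to $S=m(1-u+2\mu u)$, and $\|z\|_1=2km(1-u+\mu u)$. With $\eps=1-\rho$, define the symmetric matrices
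\[
a_{ij}=\lambda_{ij}+\frac{2\eps\,v_{ij}\xi_{ij}}{(1+\gamma)v},\qquad q(t)=\frac{\eps t}{S}\,z,\qquad\sigma=a-\frac\eps S\,z .
\]
For small $\eps$, the entries of $a$ and $\sigma$ lie in $(0,1)$. The first $k$ rows of $a$ sum to $1+\eps$, and the other rows sum to at most $1-\eps+\eps/(1+\gamma)\le1$. So $\sigma\in\Sigma$, and its first $k$ rows and columns sum to one. Thus $\sigma\cdot z^\alpha=2k$, which is the maximum over $\Sigma$. This shows that $(q,a,\sigma)$ is a fluid path.

Since $\sum_{i,j}v_{ij}\xi_{ij}^2=2kv(1+\gamma)$, its cost per unit time is
\[
H(a)\sim\sum_{i,j}\frac{(a_{ij}-\lambda_{ij})^2}{2v_{ij}}=\frac{4k\eps^2}{(1+\gamma)v}.
\]
Its total backlog reaches one at time $S/(\eps\|z\|_1)$. Therefore
\[
\theta_\alpha\le(1+o(1))\,\frac{2\eps}v\cdot\frac{1-u+2\mu u}{(1+\gamma)(1-u+\mu u)},
\]
and \eqref{eq:cross} follows from \eqref{eq:thetastar}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:switch}(c).}
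Under uniform traffic take $k=\lfloor m/2\rfloor$. The lemma applies with $\gamma=u\in[\frac13,\frac12]$. The right side of \eqref{eq:cross} equals
\[
1-\frac{(1-\mu)\,u(1-u)}{(1+u)(1-u+\mu u)} .
\]
For $\alpha>1$ we have $\mu<1$, and so $1-u+\mu u\le1$. Also $u(1-u)/(1+u)\ge\frac16$, since this is equivalent to $(2u-1)(3u-1)\le0$. The expression is therefore at most $1-(1-\mu)/6$. \qed

\paragraph{Sharpness in Theorem~\ref{thm:switch}(a).}
Fix $\alpha>0$, take $m\geq4$ even, and let $k=2$. Let $B$ be the block-diagonal matrix whose $2\times2$ diagonal blocks have all entries $\frac12$. Put $\nu_{ij}=(1-\eta)B_{ij}+\eta/m$. For small $\eta>0$ the hypotheses of Lemma~\ref{lem:cross} hold, and $\gamma\to1$ as $\eta\downarrow0$. If we let $\eta\downarrow0$ and then $m\to\infty$, the right side of \eqref{eq:cross} tends to $\frac12$. \qed

\end{document}
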